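# Truncating the number of jumps in stochastic Riccati equations: A sharp lower bound at the conjugate-gradient rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stochastic linear-quadratic control with bounded random coefficients, a Brownian motion, and Poisson jumps of finite intensity. We ask how strongly the value, and hence the maximal solution of the stochastic Riccati equation, depends on what happens after the $k$th jump. That jump occurs before the horizon with factorially small probability, but its influence may decay only geometrically. Let the cost be uniformly convex with condition number at most $\kappa>1$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every horizon and every positive intensity, we construct a scalar problem whose truncation error is at least $cq^{2k}$ for all $k$. Conversely, the error never exceeds $q^{2k}\exp(K\sqrt{k\log k})$ for $k\ge2$. Two-dimensional problems, one for each large $k$, attain this bound up to the value of $K$. The known energy estimate for the optimal pair survives a weight $r^{\text{number of jumps}}$ in all these problems exactly when $r<q^{-2}$. The decay is factorial if the diffusion term or the jump term is uncontrolled. If uniform convexity is dropped but an optimal control exists, the sharp worst-case rate, relative to the energy of the optimal pair, is $k^{-2}$.

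## 1 Introduction

### 1.1 Problem formulation

We work in the setting of Ding, Wen, Xiong, and Zhang [4]. The filtration $\mathbb F$ is the augmented one generated by a scalar Brownian motion $W$ and an independent Poisson random measure $N$. The compensator of $N$ is $\nu(dz)ds$, where $\lambda:=\nu(Z)\in(0,\infty)$, and $\widetilde N$ is the compensated measure. Let $\mathsf N(s)=N((0,s]\times Z)$, let $T_1<T_2<\cdots$ be its jump times, and put $T_0=0$.

The state $X\in\mathbb R^n$ and the cost are given by

$$
dX=(AX_-+Bu)\,ds+(CX_-+Du)\,dW+\int_Z(EX_-+Fu)\,\widetilde N(ds,dz),\qquad X(0)=\xi, \tag{1.1}
$$

$$
J(\xi;u)=\mathbb E\Big[\langle GX(T),X(T)\rangle+\int_0^T\ell(s,X,u)\,ds\Big],\qquad \ell(s,x,u)=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle .
$$

Controls belong to the space $\mathcal U$ of predictable $\mathbb R^m$-valued processes with $\|u\|^2:=\mathbb E\int_0^T|u|^2ds<\infty$. We use the following assumptions.

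**(H1)** $A,B,C,D,E,F$ are predictable and bounded by $L$.

**(H2)** $Q,S,R$ are predictable, $G$ is $\mathcal F_T$-measurable, and all four are bounded by $L$. The matrices $Q,R,G$ are symmetric and may be indefinite.

**(H3)** $\varepsilon\|u\|^2\le J(0;u)\le\kappa\varepsilon\|u\|^2$ for all $u\in\mathcal U$, where $\varepsilon>0$ and $\kappa>1$.

The first inequality in (H3) is the uniform convexity condition of [4]. The second holds automatically for some $\kappa$, and serves to name the condition number. Let $\mathscr C$ be the class of problems satisfying (H1)–(H3) with given $n,m,T,\nu,L,\varepsilon,\kappa$, and set

$$
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

By [4], the value is $V(\xi)=\inf_uJ(\xi;u)=\langle P(0)\xi,\xi\rangle$. Here $P$ is the maximal strongly regular solution of the stochastic Riccati equation with jumps (SRE-J), recalled in Section 2.

There are two natural ways to truncate the problem at the $k$th jump. First, one may stop controlling at $T_k$. This gives

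$$
V_k(\xi)=\inf\{J(\xi;u):u=0\text{ on }(T_k,T]\},\qquad e_k=\sup_{\mathscr C}\ \sup_{|\xi|=1}\big(V_k(\xi)-V(\xi)\big).
$$

Second, one may discard the data after $T_k$. Say that two problems *agree up to the $k$th jump* if their coefficient and running-weight processes coincide on $[0,T_k\wedge T]$ and their terminal weights coincide on $\{T_k>T\}$. Put

$$
\omega_k=\sup\big\{|P(0)-P'(0)|:\text{ the two problems lie in }\mathscr C\text{ and agree up to the }k\text{th jump}\big\}.
$$

Any method that estimates $P(0)$ from the data up to the $k$th jump has worst-case error at least $\omega_k/2$ on $\mathscr C$.

**Problem (T):** Determine the decay of $e_k$ and $\omega_k$ as $k\to\infty$.

### 1.2 Background and motivating examples

With random coefficients and Brownian noise, the Riccati equation was solved by Tang [16] under the standard definiteness condition and by Sun, Xiong, and Yong [15] under uniform convexity. The corresponding results with jumps are due to Zhang, Dong, and Meng [17] and to [4]. Both of these papers assemble $P$ from the intervals between successive jumps. The quantitative information on the optimal pair in [4, Theorem 5.2(iii)] is

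$$
\mathbb E\Big[\sup_{s\le T}|X^*(s)|^2+\int_0^T|u^*|^2ds\Big]\le K|\xi|^2. \tag{1.2}
$$

This does not say how the energy is distributed among the inter-jump intervals. Since $\mathbb P(T_k\le T)\le(\lambda T)^k/k!$, one expects the late intervals to matter very little.

**(Q1)** *Do the truncation errors decay factorially? Does (1.2) remain valid with the weight $r^{\mathsf N(s)}$ for every $r>1$?*

**Example 1.1 (Bounded feedback).** In [4, Example 1.2] the optimal state vanishes from the first jump on, so $V_1=V$. More generally, both answers are positive whenever the optimal feedback coefficient is bounded; see the proof of Proposition 5.1.

In general both answers are negative.

**Example 1.2 (Geometric decay).** Let $n=m=1$ and

$$
dX=u\,dW+\lambda^{-1/2}u\,(d\mathsf N-\lambda\,ds),\qquad J(\xi;u)=\mathbb E[GX(T)^2].
$$

Put $\mathsf s_j=\max\{5\sqrt\lambda,\,2(j+1)/\sqrt T\}$. Let $y(0)=0$, and between $T_j$ and $T_{j+1}$ let

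$$
dy=\mathsf s_j\,dW+\big[2\sqrt\lambda\,\mathsf s_jy+\lambda y(1-y^2)\big]ds .
$$

Reset $y$ to $0$ at each jump until $|y|$ first reaches $q$, and keep $y$ constant from then on. Take $G=(1-y(T))/(1+y(T))$. Then $\kappa^{-1/2}\le G\le\kappa^{1/2}$, so (H3) holds with $\varepsilon=2\kappa^{-1/2}$. We show in Section 4 that, for $\xi=1$,

$$
\mathbb E\big[X^*(T_k)^2;\,T_k\le T\big]\ge\tfrac12q^{2k}\qquad\text{for every }k.
$$

The lower bound involves neither $\lambda$ nor $T$.

The mechanism is as follows. To exploit Brownian information revealed in a window of length $h$, the control must have size $h^{-1/2}$. A jump falls in the window with probability of order $h$, and then moves the state by an amount of order $h^{-1/2}$. Its contribution to the second moment is therefore of order one. The same scaling causes the $O(h)$ fourth moment in [4, Lemma 5.5]. Example 1.2 opens a new window after every jump.

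**(Q2)** *What is the exact worst-case rate, and which weights may be inserted in (1.2)?*

### 1.3 Main results

The lower bounds below assume $L\ge L_0:=\max\{1,\lambda^{-1/2},\kappa\varepsilon\}$, so that $\mathscr C$ contains our examples.

(i) If $n,m\ge2$, there are $c,K>0$ such that, for all large $k$,

$$
q^{2k}e^{c\sqrt{k\log k}}\ \le\ e_k,\ \omega_k\ \le\ q^{2k}e^{K\sqrt{k\log k}} .
$$

In every dimension the upper bound holds, and so does the lower bound $cq^{2k}$. See Theorems 3.1 and 4.1. Hence the number of jumps needed for worst-case accuracy $\delta\downarrow0$ is

$$
(1+o(1))\,\frac{\log(1/\delta)}{2\log(1/q)},
$$

however small the intensity and the horizon are. The examples can be written so that the standard condition holds.

(ii) For $r\ge1$, the estimate (1.2) holds throughout $\mathscr C$ with the weight $r^{\mathsf N(s)}$ if and only if $r<q^{-2}$.

(iii) If $D=0$ or $F=0$, the truncation errors are at most $K^k/k!$ (Proposition 5.1). Without (H3), any optimal control satisfies $V_k-V\le Kk^{-2}(|\xi|^2+\|u^*\|^2)$, and the factor $k^{-2}$ cannot be improved uniformly (Proposition 5.2).

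### 1.4 Recent related work

Pham [12] and Kharroubi and Lim [6] reduce control problems and BSDEs with a fixed finite number of jumps to recursive Brownian systems. Hu, Shi, and Xu [5] use such a decomposition for Riccati equations with one jump. The quantity $\omega_k$ measures what any reduction of this kind must lose when the number of jumps is unbounded. Ma, Liu, and Meng [8, Proposition 2] obtain a conditional form of (1.2), again without weights. We know of no earlier rate for Problem (T).

The number $q$ is classical. Demko, Moss, and Smith [3] proved that inverses of positive definite tridiagonal matrices decay like $q^{|i-j|}$. Decay of sensitivity in time or graph distance is developed for optimization problems in [9, 14]. Tridiagonal quadratics also give the lower bounds $q^{2k}$ and $k^{-2}$ for first-order methods [10, 11].

These results do not apply directly here. The Hessian of $J$ is not banded in the jump count, because a control used before the first jump affects the state at all later times. Nor do they show that a factorially rare event can produce the extremal behaviour.

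We borrow three techniques. Exponential weights come from Combes and Thomas [2] and Agmon [1]. Passing to the inverse of the effective control weight follows Qian and Zhou [13]. Planar martingales with deterministic radius are a known device; see Larsson and Ruf [7].

### 1.5 Organization

Section 2 recalls what we need from [4]. Sections 3 and 4 prove the upper and lower bounds. Section 5 examines the assumptions, and Section 6 lists some remaining questions.

## 2 Notation and Preliminaries

Matrices carry the operator norm. Unless stated otherwise, $K$ and $c$ are positive constants that depend only on $n,m,T,\lambda,L,\varepsilon,\kappa$ and may change between occurrences. We write $\Phi(\cdot\,;\tau,x)$ for the solution of (1.1) with $u=0$ that starts from $x$ at the stopping time $\tau$.

We use two standard tools. The first is the compensation formula: $\mathbb E\sum_{j\ge1}H(T_j)=\lambda\,\mathbb E\int_0^\infty H\,ds$ for predictable $H\ge0$. The second concerns the equation

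$$
dX=(AX_-+b_1)ds+(CX_-+b_2)dW+\int_Z(EX_-+b_3)\widetilde N(ds,dz)
$$

on $[\tau,b]\subset[0,T]$, with $A,C,E$ bounded by $K$. Its solution satisfies

$$
\mathbb E\sup_{[\tau,b]}|X|^2\le K\,\mathbb E\Big[|X(\tau)|^2+\int_\tau^b\Big(|b_1|^2+|b_2|^2+\int_Z|b_3|^2d\nu\Big)ds\Big]. \tag{2.1}
$$

Since $\nu$ is finite, this also covers sources integrated against $N$.

With $P^+=P_-+\zeta$, the SRE-J reads

$$
\begin{aligned}
dP={}&-\Big[A^\top P_-+P_-A+C^\top P_-C+C^\top\Lambda+\Lambda C+Q+\int_Z(\zeta E+E^\top\zeta+E^\top P^+E)\,d\nu-\widehat S^\top\widehat R^{-1}\widehat S\Big]ds\\
&+\Lambda\,dW+\int_Z\zeta\,\widetilde N(ds,dz),\qquad P(T)=G,\\
\widehat R={}&R+D^\top P_-D+\int_ZF^\top P^+F\,d\nu,\\
\widehat S={}&S+B^\top P_-+D^\top\Lambda+D^\top P_-C+\int_ZF^\top(\zeta+P^+E)\,d\nu .
\end{aligned}
$$

**Proposition 2.1 ([4]).** *Let (H1)–(H3) hold. The SRE-J has a solution with $|P|\le K$, $|\zeta|\le K$ and $\widehat R\ge\varepsilon I$ such that $V(\xi)=\langle P(0)\xi,\xi\rangle$. The unique optimal control is $u^*=\Theta X^*_-$, where $\Theta=-\widehat R^{-1}\widehat S$. For stopping times $\tau\le\tau'\le T$ and every square-integrable state-control pair on $[\tau,\tau']$,*

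$$
\mathbb E\Big[\langle PX,X\rangle(\tau')+\int_\tau^{\tau'}\ell\,ds\Big]=\mathbb E\langle PX,X\rangle(\tau)+\mathbb E\int_\tau^{\tau'}|\widehat R^{1/2}(u-\Theta X_-)|^2ds. \tag{2.2}
$$

*If $X(\tau)=0$, the left side is at least $\varepsilon\,\mathbb E\int_\tau^{\tau'}|u|^2ds$.*

The assertions preceding (2.2) are in Theorems 4.2 and 5.2 of [4] and in Step 1 of its Lemma 5.10. Identity (2.2) is its Corollary 5.7(i) combined with Lemma 5.9; the localization there is removed by dominated and monotone convergence. The last assertion is its Proposition 5.4.

**Lemma 2.2.** *Let (H1)–(H3) hold.*

*(i) Let $v\in\mathcal U$ vanish outside $(a,b]$, and let $X^v$ be its state with initial value $0$. Then*

$$
\varepsilon\|v\|^2\le\big\|\mathbf 1_{(a,b]}\widehat R^{1/2}(v-\Theta X^v_-)\big\|^2\le\kappa\varepsilon\|v\|^2 .
$$

*(ii) For a stopping time $\tau\le T$ and $x\in L^2(\mathcal F_\tau)$,*

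$$
\mathbb E\int_\tau^T|\widehat R^{1/2}\Theta\,\Phi(s-;\tau,x)|^2ds\le K\,\mathbb E|x|^2 .
$$

*Proof.* The lower bound in (i) is Proposition 2.1 on $[a,b]$. By (2.2) on $[0,T]$, the middle term is at most $J(0;v)$, which gives the upper bound. For (ii), take $u=0$ in (2.2) and use (2.1). ∎

Both truncation errors are controlled by

$$
\mathfrak m_k(\xi):=\mathbb E\big[|X^*(T_k)|^2;\,T_k\le T\big].
$$

**Lemma 2.3.** *For every problem in $\mathscr C$, we have $V_k(\xi)-V(\xi)\le K\mathfrak m_k(\xi)$. If a second problem in $\mathscr C$ agrees with it up to the $k$th jump, then $\langle(P'(0)-P(0))\xi,\xi\rangle\le K\mathfrak m_k(\xi)$.*

*Proof.* Put $\tau=T_k\wedge T$ and use the control $u^*\mathbf 1_{[0,\tau]}$ in either problem. The state equals $X^*$ on $[0,\tau]$. By (2.1), the cost differs by at most $K\mathfrak m_k$ from

$$
\mathbb E\int_0^\tau\ell(s,X^*,u^*)\,ds+\mathbb E\big[\langle GX^*(T),X^*(T)\rangle;\,T_k>T\big].
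$$

By (2.2) on $[0,\tau]$ and $|P|\le K$, so does $V(\xi)$. ∎

## 3 Upper Bounds

Set $c_1=2\sqrt\kappa/(\kappa-1)$ and $r_\eta=q^{-2}e^{-2c_1\eta}$.

**Theorem 3.1.** *Let (H1)–(H3) hold. For every $\eta\in(0,\frac12]$,*

$$
\mathbb E\Big[\sup_{s\le T}r_\eta^{\mathsf N(s)}|X^*(s)|^2+\int_0^Tr_\eta^{\mathsf N(s)}|u^*|^2ds\Big]\le\exp\Big(\frac K\eta\log\frac1\eta\Big)|\xi|^2. \tag{3.1}
$$

*Consequently, $e_k,\omega_k\le q^{2k}\exp(K\sqrt{k\log k})$ for all $k\ge2$.*

The proof tests the two inequalities of (H3) on two controls of equal norm. One is $u^*$ multiplied by a weight that grows at each jump. The other also changes sign at each jump.

### 3.1 Multiplying the optimal control by a step process

Fix $0\le a<b\le T$ and write $(X,u)=(X^*,u^*)$. Let $\tau_0=a$, and let $\tau_1<\tau_2<\cdots$ be the jump times after $a$. For $s\in[a,b]$, put

$$
\Phi_j(s)=\mathbf 1_{\{\tau_j\le s\}}\Phi(s;\tau_j,X(\tau_j)),\qquad g_j(s)=\mathbf 1_{(\tau_j,b]}(s)\,\widehat R^{1/2}\Theta\,\Phi_j(s-).
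$$

Let $w_0,\dots,w_M$ be bounded real random variables such that $w_j$ is $\mathcal F_{\tau_j}$-measurable. Set $d_0=w_0$ and $d_j=w_j-w_{j-1}$ for $j\ge1$, and define

$$
w(s)=\sum_{j=0}^Md_j\mathbf 1_{\{\tau_j\le s\}},\qquad v=\mathbf 1_{(a,b]}w_-u,\qquad\Psi=\sum_{j=0}^Md_j\Phi_j .
$$

Between jumps, $\Psi$ follows the uncontrolled equation. For $1\le j\le M$ and $\tau_j\le b$,

$$
\Psi(\tau_j)=(I+E)\Psi(\tau_j-)+d_jX(\tau_j),\qquad X(\tau_j)=(I+E)X(\tau_j-)+Fu(\tau_j). \tag{3.2}
$$

**Lemma 3.2.** *We have $X^v=wX-\Psi$ on $[a,b]$, and*

$$
\varepsilon\|v\|^2\le\Big\|\sum_{j=0}^Md_jg_j\Big\|^2\le\kappa\varepsilon\|v\|^2,\qquad\|d_jg_j\|^2\le K\,\mathbb E\big[|d_jX(\tau_j)|^2;\tau_j\le b\big]. \tag{3.3}
$$

*If each $\gamma_j\in(0,1]$ is $\mathcal F_{\tau_j}$-measurable and bounded away from zero, then*

$$
\bigg|\Big\|\sum_{j=0}^Md_jg_j\Big\|^2-\sum_{j=0}^M\|d_jg_j\|^2\bigg|\le\sum_{j=1}^M\|\gamma_j^{1/2}d_jg_j\|^2+K\sum_{j=1}^M\mathbb E\big[\gamma_j^{-1}|\Psi(\tau_j-)|^2;\tau_j\le b\big]. \tag{3.4}
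$$

*Proof.* By linearity, $d_j(\mathbf 1_{\{\tau_j\le s\}}X-\Phi_j)$ is the state with initial value $0$ and control $d_j\mathbf 1_{(\tau_j,b]}u$. Summing gives $X^v=wX-\Psi$. Since $u=\Theta X_-$, it follows that $\widehat R^{1/2}(v-\Theta X^v_-)=\sum_jd_jg_j$ on $(a,b]$. Lemma 2.2 now gives (3.3).

The difference in (3.4) equals $2\sum_{j\ge1}\mathbb E\int\langle H_j,d_jg_j\rangle ds$, where

$$
H_j=\mathbf 1_{(\tau_j,b]}\sum_{i<j}d_ig_i=\mathbf 1_{(\tau_j,b]}\widehat R^{1/2}\Theta\,\Phi\big(\cdot-;\tau_j,(I+E)\Psi(\tau_j-)\big).
$$

Use $2|\langle H_j,d_jg_j\rangle|\le\gamma_j|d_jg_j|^2+\gamma_j^{-1}|H_j|^2$, and apply Lemma 2.2(ii) to $\gamma_j^{-1/2}H_j$. ∎

### 3.2 The estimate on a short interval

**Lemma 3.3.** *There is a constant $c_0>0$ with the following property. If $\eta\in(0,\frac12]$, $b-a\le c_0\eta$, and $\varphi\ge0$ is $\mathcal F_a$-measurable, then*

$$
\mathbb E\Big[\varphi^2\Big(\sup_{[a,b]}r_\eta^{\mathsf N(s)-\mathsf N(a)}|X|^2+\int_a^br_\eta^{\mathsf N(s)-\mathsf N(a)}|u|^2ds\Big)\Big]\le K\eta^{-1-2c_1}\,\mathbb E|\varphi X(a)|^2 .
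$$

*Proof.* By monotone convergence we may assume that $\varphi$ is bounded. Let $\beta>0$, to be chosen in Step 3, and define

$$
\alpha(t)=\min\{1,\eta+\beta t\},\qquad\alpha_j=\alpha(\tau_j-\tau_{j-1}),\qquad\theta_j=\frac{1-\alpha_j}{\sqrt\kappa},
$$

$$
f_0=\varphi,\qquad f_j=f_{j-1}\frac{1+\theta_j}{1-\theta_j}.
$$

Note that $1\le(1+\theta_j)/(1-\theta_j)\le1/q$.

Fix $M$ and apply Section 3.1 to the two sequences $w_j^\pm=(\pm1)^jf_j$. Superscripts $\pm$ mark the resulting objects. Then

$$
|d_j^+|=\theta_j|d_j^-|\quad(j\ge1),\qquad U:=\|v^+\|^2=\|v^-\|^2<\infty .
$$

Put $U_0=\mathbb E|\varphi X(a)|^2$. The constants in Steps 1–3 do not depend on $M,\eta,\beta,a,b$.

*Step 1: state estimates.* We have $dw^+=(\rho-1)w^+_-\,d\mathsf N$ for a predictable process $\rho$ with values in $[1,1/q]$. Hence

$$
d(w^+X)=w^+_-\,dX+(\rho-1)\int_Z\big[(I+E)w^+_-X_-+Fv^+\big]N(ds,dz).
$$

This has the form (1.1), with control $v^+$ and coefficients bounded by $K$. Using (2.1), $|w^-|=w^+$ and $\Psi^\pm=w^\pm X-X^{v^\pm}$, we get

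$$
\mathbb E\sup_{[a,b]}\big(|w^+X|^2+|\Psi^\pm|^2\big)\le K(U_0+U). \tag{3.5}
$$

Since $|d_j^\pm|\le Kf_{j-1}$, the relations (3.2) and the compensation formula then give

$$
\sum_{j=0}^M\mathbb E\big[|\Psi^\pm(\tau_j)|^2;\tau_j\le b\big]\le U_0+K\,\mathbb E\int_a^b\big(|\Psi^\pm|^2+|w^+X|^2+|v^+|^2\big)ds\le K(U_0+U). \tag{3.6}
$$

*Step 2: the remainder in (3.4).* Let

$$
\mathcal I=\int_0^{b-a}\frac{dt}{\alpha(t)}\le(b-a)+\frac1\beta\log\frac1\eta .
$$

On $[\tau_{j-1},\tau_j)$, the process $\Psi^\pm$ equals $\Phi(\cdot\,;\tau_{j-1},\Psi^\pm(\tau_{j-1}))$. By compensation and (2.1),

$$
\begin{aligned}
\mathbb E\big[\alpha_j^{-1}|\Psi^\pm(\tau_j-)|^2;\tau_j\le b\big]&=\lambda\,\mathbb E\int_{\tau_{j-1}\wedge b}^{\tau_j\wedge b}\frac{|\Psi^\pm(s)|^2}{\alpha(s-\tau_{j-1})}\,ds\\
&\le K\mathcal I\,\mathbb E\big[|\Psi^\pm(\tau_{j-1})|^2;\tau_{j-1}\le b\big].
\end{aligned}
$$

By (3.6), the sum over $1\le j\le M$ is at most $K\mathcal I(U_0+U)$.

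*Step 3: comparison of the two controls.* Take $\gamma_j=\alpha_j/2$ in (3.4). The lower bound in (3.3) for $v^+$ and the upper bound for $v^-$ give

$$
\varepsilon U\le KU_0+\sum_{j=1}^M\big\|(1+\tfrac{\alpha_j}2)^{1/2}\theta_jd_j^-g_j\big\|^2+K\mathcal I(U_0+U),
$$

$$
\sum_{j=1}^M\big\|(1-\tfrac{\alpha_j}2)^{1/2}d_j^-g_j\big\|^2\le\kappa\varepsilon U+K\mathcal I(U_0+U).
$$

For $\eta\le\alpha\le1$, we have $(1+\frac\alpha2)(1-\alpha)\le1-\frac\alpha2$ and $1-\alpha\le1-\eta$. Therefore

$$
(1+\tfrac{\alpha_j}2)\theta_j^2\le\frac{1-\eta}{\kappa}(1-\tfrac{\alpha_j}2).
$$

Combining the last three displays yields, for some constant $K_0$,

$$
\eta\varepsilon U\le K_0U_0+K_0\mathcal I(U_0+U).
$$

Choose $c_0=\varepsilon/(4K_0)$ and $\beta=(c_0\eta)^{-1}\log(1/\eta)$. Then $\mathcal I\le2c_0\eta$, so $K_0\mathcal I\le\eta\varepsilon/2$. Together with (3.5), this gives

$$
U+\mathbb E\sup_{[a,b]}|w^+X|^2\le K\eta^{-1}U_0. \tag{3.7}
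$$

*Step 4: the size of the weight.* The function

$$
\alpha\mapsto\log\frac{\sqrt\kappa+1-\alpha}{\sqrt\kappa-1+\alpha}
$$

equals $\log(1/q)$ at $0$, and its derivative on $[0,1]$ is at least $-c_1$. On $\{\tau_j\le b\}$,

$$
\sum_{i=1}^j\alpha_i\le\eta j+\beta(b-a)\le\eta j+\log(1/\eta).
$$

Hence $f_j^2\ge\varphi^2\eta^{2c_1}r_\eta^j$ on this event. Insert this in (3.7) and let $M\to\infty$. ∎

### 3.3 Proof of Theorem 3.1

Split $[0,T]$ into $\lceil T/(c_0\eta)\rceil$ equal intervals. On each interval $[a,b]$, apply Lemma 3.3 with $\varphi^2=r_\eta^{\mathsf N(a)}$. Each step costs a factor of at most $\exp(K\log(1/\eta))$, and (3.1) follows.

In particular, for $|\xi|=1$,

$$
\mathfrak m_k(\xi)\le q^{2k}\exp\Big(2c_1\eta k+\frac K\eta\log\frac1\eta\Big).
$$

Take $\eta=\frac12\sqrt{(\log k)/k}$ and use Lemma 2.3. For $\omega_k$, use it a second time with the two problems interchanged. ∎

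## 4 Lower Bounds

**Theorem 4.1.** *Let $T,\lambda,\varepsilon>0$, $\kappa>1$ and $L\ge L_0$.*

*(i) For all $n,m\ge1$ there are a problem in $\mathscr C$ and a unit vector $\xi$ such that*

$$
\mathfrak m_k(\xi)\ge\tfrac12q^{2k}\quad\text{and}\quad V_k(\xi)-V(\xi)\ge cq^{2k}\quad\text{for all }k\ge1,\qquad\mathbb E\int_0^Tq^{-2\mathsf N(s)}|u^*|^2ds=\infty .
$$

*Moreover, $\omega_k\ge cq^{2k}$ for all $k\ge1$.*

*(ii) If $n,m\ge2$, then $e_k,\omega_k\ge q^{2k}\exp(c\sqrt{k\log k})$ for all sufficiently large $k$.*

We construct a solution $P$ of the SRE-J forward in time and then set $G=P(T)$.

### 4.1 The model problem

Let $m=n$ and

$$
dX=u\,dW+\lambda^{-1/2}u\,(d\mathsf N-\lambda\,dt),\qquad J(\xi;u)=\mathbb E\langle GX(T),X(T)\rangle,\qquad\kappa^{-1/2}I\le G\le\kappa^{1/2}I. \tag{4.1}
$$

Since $\mathbb E|X(T)|^2=|\xi|^2+2\|u\|^2$, (H3) holds with $\varepsilon=2\kappa^{-1/2}$.

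It suffices to treat (4.1) with $n=1$ and $n=2$. A general $\varepsilon$ is obtained by scaling the cost. Higher dimensions are obtained by adding inert state coordinates, and inert control coordinates with weight $\varepsilon$. The resulting data are bounded by $L_0$.

Replacing $G$ by $G-\kappa^{-1/2}I$ and $R=0$ by $2\kappa^{-1/2}I$ changes $J$ only by the constant $-\kappa^{-1/2}|\xi|^2$. So the examples can also be written with $G\ge0$, $Q=S=0$ and $R$ uniformly positive, which is the standard condition.

For (4.1), and for $\zeta$ independent of the mark, the SRE-J is

$$
dP=\widehat S\widehat R^{-1}\widehat S\,dt+\Lambda\,dW+\zeta\,(d\mathsf N-\lambda\,dt),\qquad\widehat S=\Lambda+\sqrt\lambda\,\zeta,\quad\widehat R=2P_-+\zeta. \tag{4.2}
$$

**Lemma 4.2.** *Let a symmetric triple $(P,\Lambda,\zeta)$ satisfy (4.2), with $\kappa^{-1/2}I\le P\le\kappa^{1/2}I$. Suppose that $\Lambda,\zeta,\widehat R^{-1}$ are bounded on each $[0,T_j\wedge T]$. Then $u=-\widehat R^{-1}\widehat SX_-$ is the optimal control of (4.1) with $G=P(T)$, and $\langle PX,X\rangle$ is a martingale on $[0,T]$.*

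*Proof.* Let $(X',u')$ be another state-control pair. By Itô's formula, the drift of $\langle PX,X'\rangle$ is

$$
\langle\widehat S\widehat R^{-1}\widehat SX+\widehat Su,X'\rangle+\langle\widehat SX+\widehat Ru,u'\rangle=0 .
$$

With $X'=X$, this gives $\mathbb E|X(T_j\wedge T)|^2\le\kappa|\xi|^2$ for all $j$. Hence $u\in\mathcal U$ by the isometry.

For $u'\in\mathcal U$, the local martingale $\langle PX,X'\rangle$ now has an integrable supremum, so it is a martingale. If $X'(0)=0$, then $\mathbb E\langle GX(T),X'(T)\rangle=0$. This is the optimality condition. ∎

### 4.2 One inter-jump interval

For a symmetric matrix $y$ with $|y|<1$, write $p(y)=(I-y)(I+y)^{-1}$. Fix $\bar q\in(0,1)$ and a symmetric matrix $y_0$.

**Definition 4.3.** A *layer* consists of a finite stopping time $\vartheta$ and symmetric predictable matrix processes $y,\sigma$, all relative to the filtration of $W$. On $[0,\vartheta]$ they satisfy

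$$
dy=\sigma\,dW+\big[\sqrt\lambda(\sigma y+y\sigma)+\lambda y(I-y^2)\big]dt,\qquad y(0)=y_0, \tag{4.3}
$$

together with

$$
y^2\le\bar q^2I,\qquad y(\vartheta)^2=\bar q^2I,\qquad\sigma(t)^2=\mathsf s(t)^2I .
$$

Here $\mathsf s\ge5\sqrt\lambda$ is a bounded deterministic function.

Given a layer and $x\in\mathbb R^n$, define on $[0,\vartheta]$

$$
dY=-\sqrt\lambda\,yY\,dW+(\lambda y^2-\sqrt\lambda\,\sigma)Y\,dt,\qquad Y(0)=(I+y_0)^{-1}x, \tag{4.4}
$$

and put $\Upsilon=[\sigma+\sqrt\lambda(I-y^2)]Y$. On $[0,\vartheta\wedge T_1]$, set

$$
(P,X)(t)=\big(p(y(t)),\,(I+y(t))Y(t)\big)\ \text{ for }t<T_1,\qquad(P,X)(T_1)=\big(I,\,\lambda^{-1/2}\Upsilon(T_1)\big).
$$

The time $T_1$ is exponential and independent of $W$. The cost carried through the jump is therefore described by the measure

$$
\mu(dt):=\mathbb E\big[|X(T_1)|^2;\,T_1\in dt,\ T_1<\vartheta\big]=e^{-\lambda t}\,\mathbb E\big[|\Upsilon(t)|^2;\,t<\vartheta\big]dt .
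$$

**Lemma 4.4.** *(i) On $[0,\vartheta\wedge T_1]$, the process $P$ solves (4.2) with $\Lambda,\zeta,\widehat R^{-1}$ bounded, and $X$ is its closed-loop state. The control satisfies $|u|\ge\frac12|\Upsilon|$.*

*(ii) Suppose that $\langle p(y_0)x,x\rangle=1$. Then the total mass $\mathfrak p$ of $\mu$ is*

$$
\mathfrak p=\big\langle(\bar q^2I-y_0^2)Y(0),Y(0)\big\rangle+(1-\bar q^2)\,\mathbb E\int_0^\vartheta e^{-\lambda t}\big\langle(2\sqrt\lambda\,\sigma+\lambda I-3\lambda y^2)Y,Y\big\rangle dt. \tag{4.5}
$$

*Moreover, $\mu((t,\infty))\le\mathfrak e(t):=e^{-\lambda t}\mathbb E[|Y(t)|^2;t<\vartheta]$.*

*Proof.* (i) Let $H=(I+y)^{-1}$, so that $P=2H-I$ before the jump. Set $\Lambda=-2H\sigma H$ and $\zeta=I-P_-=2yH$. Then

$$
\widehat R=2H,\qquad\Theta=-\widehat R^{-1}\widehat S=\sigma H-\sqrt\lambda\,y .
$$

Itô's formula gives $dP=-2H(dy)H+2H\sigma H\sigma H\,dt$ before the jump. By (4.3), the Brownian coefficient is $\Lambda$ and the drift is

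$$
2H\sigma H\sigma H-2\sqrt\lambda\,H(\sigma y+y\sigma)H+2\lambda y^2H-2\lambda yH=\Theta^\top\widehat R\Theta-\lambda\zeta .
$$

This is (4.2).

Next, put $u=\Theta X_-=[\sigma-\sqrt\lambda\,y(I+y)]Y$. By the product rule, the Brownian coefficient of $(I+y)Y$ is $u$. Its drift is

$$
\big[\sqrt\lambda(\sigma y+y\sigma)+\lambda y(I-y^2)+(I+y)(\lambda y^2-\sqrt\lambda\,\sigma)-\sqrt\lambda\,\sigma y\big]Y=-\sqrt\lambda\,u .
$$

Also, $X_-+\lambda^{-1/2}u=\lambda^{-1/2}\Upsilon$. Hence $X$ solves the state equation in (4.1). Finally, since $\mathsf s\ge5\sqrt\lambda$,

$$
|u|\ge(\mathsf s-2\sqrt\lambda)|Y|\ge\tfrac12(\mathsf s+\sqrt\lambda)|Y|\ge\tfrac12|\Upsilon| .
$$

(ii) The feedback is bounded. By the computation in Lemma 4.2, $\langle PX,X\rangle$ stopped at $\vartheta\wedge T_1$ is thus a nonnegative martingale. Before the jump it equals $\langle(I-y^2)Y,Y\rangle$. Restricting it to the event $\{t<\vartheta\wedge T_1\}$ gives $\mu((t,\infty))\le\mathfrak e(t)$. Taking its expectation at time $t$ gives

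$$
1=\mu([0,t])+(1-\bar q^2)\,\mathbb E\big[e^{-\lambda(t\wedge\vartheta)}|Y(t\wedge\vartheta)|^2\big]+e^{-\lambda t}\,\mathbb E\big[\langle(\bar q^2I-y^2)Y,Y\rangle(t);t<\vartheta\big]. \tag{4.6}
$$

In particular $\mathfrak p\le1$. The density of $\mu$ is at least $16\lambda\,\mathfrak e(t)$, so $\mathfrak e$ is integrable. The last term in (4.6) lies between $0$ and $\mathfrak e(t)$, and so tends to zero along some sequence $t\to\infty$.

By (4.4), the drift of $e^{-\lambda t}|Y|^2$ is minus the integrand in (4.5). Since $\mathfrak e$ is integrable, we may pass to the limit in (4.6). Using $1=\langle(I-y_0^2)Y(0),Y(0)\rangle$, we obtain (4.5). ∎

### 4.3 Joining the intervals

Suppose that a matrix $O$ and a number $\chi\in[1,\kappa^{1/8}]$ satisfy

$$
O^2=I,\qquad O^\top O=p(y_0),\qquad\chi^{-2}I\le O^\top O\le\chi^2I,\qquad\chi^2\,\frac{1+\bar q}{1-\bar q}=\sqrt\kappa. \tag{4.7}
$$

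Write $O_j=O^j$. Equation (4.2) and its closed-loop equation are invariant under

$$
(P,X)\mapsto(O_j^\top PO_j,\,O_j^{-1}X). \tag{4.8}
$$

Fix a unit vector $\xi$, and start with $(P,X)(0)=(p(y_0),\xi)$ and $\mathcal A_0=\Omega$. On the event $\mathcal A_j$, start a layer at time $T_j$. It is driven by the increments of the noise after $T_j$ and has $x=O_jX(T_j)$. The layer may depend on $j$ and, measurably, on the direction of $x$, but its function $\mathsf s$ depends only on $j$. Transform the pair of Section 4.2 by (4.8). There are two cases.

- If the layer ends before $T_{j+1}$, keep $P$ and $X$ constant from then on, with $\Lambda=\zeta=0$.
- Otherwise we are on the event $\mathcal A_{j+1}$. Here $P(T_{j+1})=O_j^\top O_j=O_{j+1}^\top p(y_0)O_{j+1}$, which is the initial value needed for the next layer.

By (4.7), $\kappa^{-1/2}I\le P\le\kappa^{1/2}I$. Lemmas 4.2 and 4.4 show that $X$ is the optimal state for $G=P(T)$. Put

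$$
\mathcal E_j=\mathbf 1_{\mathcal A_j}\langle PX,X\rangle(T_j),\qquad\mathfrak a_j=\mathbb E[\mathcal E_j;\,T_j\le T].
$$

Let $\mu_j$ be the measure of the $j$th layer, with $x$ normalized as in Lemma 4.4(ii), and let $\mathfrak p_j$ be its total mass.

**Lemma 4.5.** *For this problem and every $k\ge1$, the following hold.*

*(i) $\displaystyle\mathbb E\int_{T_k\wedge T}^{T_{k+1}\wedge T}|u^*|^2dt\ge\frac{\mathfrak a_{k+1}}{4\chi^2}$ and $\displaystyle V_k(\xi)-V(\xi)\ge\frac2{\sqrt\kappa}\,\mathbb E\int_{T_k\wedge T}^T|u^*|^2dt$.*

*(ii) Some problem of the form (4.1) agrees with it up to the $k$th jump and satisfies $V(\xi)-V'(\xi)\ge(1-\kappa^{-1/4})\mathfrak a_k$.*

*(iii) Suppose there are constants $\mathfrak p_*>0$ and $\delta_j$ such that $\mathfrak p_j\ge\mathfrak p_*$ and $\int t\,\mu_j(dt)\le\delta_j\mathfrak p_j$ for $j<k$. If $\sum_{j<k}\delta_j\le T/2$, then $\mathfrak a_k\ge\frac12\mathcal E_0\,\mathfrak p_*^k$.*

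*Proof.* (i) By compensation, $\mathfrak a_{k+1}$ is the expected integral of $|\Upsilon|^2$ over the times in $[0,T]$ at which layer $k$ is running. At those times, $|\Upsilon|\le2|O_ku^*|\le2\chi|u^*|$. The second bound follows from $J(\xi;u)-V(\xi)=J(0;u-u^*)$ and (H3).

(ii) Let $G'=\kappa^{-1/2}I$ on $\{T_k\le T\}$, and $G'=G$ otherwise. In the new problem, use $u^*$ up to $T_k$ and zero afterwards. Since $V(\xi)=\mathbb E\langle PX,X\rangle(T_k\wedge T)$,

$$
V(\xi)-V'(\xi)\ge\mathbb E\big[\langle(P-\kappa^{-1/2}I)X,X\rangle(T_k);\,T_k\le T\big].
$$

The integrand is nonnegative, and $P(T_k)\ge\kappa^{-1/4}I$ on $\mathcal A_k$.

(iii) By the strong Markov property of $(W,N)$, every Borel function $\psi\ge0$ satisfies

$$
\mathbb E[\mathcal E_{j+1}\psi(T_{j+1}-T_j)\mid\mathcal F_{T_j}]=\mathcal E_j\int\psi\,d\mu_j .
$$

Set $b_j=\mathbb E\big[\mathcal E_j(T-T_j-\sum_{i=j}^{k-1}\delta_i)^+\big]$. Jensen's inequality gives $\int(z-t)^+\mu_j(dt)\ge\mathfrak p_*(z-\delta_j)^+$ for every real $z$. Hence $b_{j+1}\ge\mathfrak p_*b_j$. Finally, $b_0\ge\mathcal E_0T/2$ and $b_k\le T\mathfrak a_k$. ∎

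### 4.4 Proof of Theorem 4.1

*Proof of (i).* Take $n=1$, $y_0=0$, $O=\chi=\xi=1$ and $\bar q=q$. In layer $j$, let $\sigma$ be the constant $\mathsf s_j$ of Example 1.2. Let $\vartheta$ be the exit time of (4.3) from $(-q,q)$, which is finite because the diffusion is nondegenerate. The resulting problem is Example 1.2.

The integrand in (4.5) is nonnegative, so $\mathfrak p_j\ge q^2$. Since $\sigma>0$, the density of $\mu_j$ is at least $\mathsf s_j^2\,\mathfrak e(t)$. Therefore

$$
\int t\,\mu_j(dt)=\int_0^\infty\mu_j((t,\infty))\,dt\le\int_0^\infty\mathfrak e(t)\,dt\le\mathsf s_j^{-2}\mathfrak p_j .
$$

Also $\sum_j\mathsf s_j^{-2}\le\pi^2T/24<T/2$. Lemma 4.5(iii) gives $\mathfrak m_k\ge\mathfrak a_k\ge\frac12q^{2k}$ for every $k$. By Lemma 4.5(i),

$$
\mathbb E\int_{T_k\wedge T}^{T_{k+1}\wedge T}|u^*|^2dt\ge\tfrac18q^{2k+2}. \tag{4.9}
$$

Multiplying by $q^{-2k}$ and summing over $k$ proves the divergence. The bounds on $V_k-V$ and $\omega_k$ follow from Lemma 4.5(i) and (ii). ∎

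For (ii), we make the term $2\sqrt\lambda\langle\sigma Y,Y\rangle$ in (4.5) large while keeping the mean of $\mu$ of order $1/k$. In the plane, $|y|$ can be made deterministic, which lets us choose the time profile of $\mathsf s$.

*Proof of (ii).* Let $n=2$ and let $k$ be large. All asymptotic statements refer to $k\to\infty$ and are uniform in the direction of $x$.

*Step 1: parameters.* Put

$$
\mathsf R(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad y_0=\frac{\mathsf R(0)}k,\qquad\chi^2=\frac{k+1}{k-1},\qquad O=\begin{pmatrix}0&\chi\\ \chi^{-1}&0\end{pmatrix},\qquad\bar q=\frac{kq-1}{k-q}.
$$

Then (4.7) holds and $\bar q=q-O(1/k)$. Let

$$
t_0=\frac{q^2T}{4k\log k},\qquad\vartheta=t_1=t_0^{2/3},\qquad\varrho(t)=k^{-2}+c_k\frac t{t+t_0},\qquad\mathsf s^2=\varrho'-2\lambda\varrho(1-\varrho).
$$

The constant $c_k$ is fixed by $\varrho(t_1)=\bar q^2$, so $c_k\to q^2$.

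On $[0,t_1]$ we have $\varrho'\ge\frac14c_kt_0^{-1/3}\to\infty$. Hence $\mathsf s$ is well defined and $\mathsf s\ge5\sqrt\lambda$. Moreover,

$$
\mathsf s(t)=(q+o(1))\frac{\sqrt{t_0}}{t+t_0}\ \text{ uniformly on }[0,t_1],\qquad\log\frac{t_1}{t_0}=\Big(\frac13+o(1)\Big)\log k. \tag{4.10}
$$

*Step 2: the layer.* Normalize $x$ as in Lemma 4.4(ii). Then $Y(0)=(1-k^{-2})^{-1/2}(\cos\psi,\sin\psi)^\top$ for some angle $\psi$. Define

$$
y=\sqrt\varrho\,\mathsf R(\phi),\qquad\sigma=\iota\,\mathsf s\,\mathsf R'(\phi),\qquad d\phi=\iota\,\mathsf s\,\varrho^{-1/2}dW,\qquad\phi(0)=0 .
$$

Here $\iota=1$ on $[0,t_0]$. On $(t_0,t_1]$, $\iota\in\{\pm1\}$ is the sign of $\sin(2\psi-\phi(t_0))$.

We have $\mathsf R^2=(\mathsf R')^2=I$, $\mathsf R\mathsf R'+\mathsf R'\mathsf R=0$ and $\mathsf R''=-\mathsf R$. Thus $y^2=\varrho I$, $\sigma^2=\mathsf s^2I$ and $\sigma y+y\sigma=0$. Itô's formula gives

$$
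dy=\sigma\,dW+\frac{\varrho'-\mathsf s^2}{2\varrho}\,y\,dt=\sigma\,dW+\lambda y(I-y^2)\,dt .
$$

So this is a layer. We use it for every $j$.

*Step 3: the total mass.* By (4.4),

$$
\sup_{t\le t_1}\|Y(t)-Y(0)\|_{L^2(\Omega)}\le\Big(\sqrt{\lambda t_1}+\int_0^{t_1}(\lambda+\sqrt\lambda\,\mathsf s)\,dt\Big)\sup_{t\le t_1}\|Y(t)\|_{L^2(\Omega)} .
$$

The bracket tends to zero by (4.10). Hence the left side tends to zero as well.

The variable $\phi(t_0)$ is centered Gaussian with variance

$$
v_0=\int_0^{t_0}\frac{\mathsf s^2}\varrho\,dt=\log\big(k^2\varrho(t_0)\big)-O(t_0)\to\infty .
$$

Therefore

$$
\mathbb E|\sin(2\psi-\phi(t_0))|\ge\mathbb E\sin^2(2\psi-\phi(t_0))\ge\tfrac12(1-e^{-2v_0})=\tfrac12-o(1).
$$

Let $t\in(t_0,t_1]$. Given $\mathcal F_{t_0}$, the increment $\phi(t)-\phi(t_0)$ is centered Gaussian. Its variance is deterministic and at most $\log(\varrho(t_1)/\varrho(t_0))\le\log2$. It follows that

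$$
\mathbb E[\iota\sin(2\psi-\phi(t))]\ge2^{-1/2}\,\mathbb E|\sin(2\psi-\phi(t_0))|\ge2^{-3/2}-o(1).
$$

Now $\langle\mathsf R'(\phi)Y(0),Y(0)\rangle=|Y(0)|^2\sin(2\psi-\phi)$, and $Y(t)$ is close to $Y(0)$ in $L^2$. So, for large $k$,

$$
e^{-\lambda t}\,\mathbb E\langle\sigma Y,Y\rangle(t)\ge\tfrac14\mathsf s(t),\qquad t_0<t\le t_1 .
$$

The first term of (4.5) is $q^2-O(1/k)$. The $\sigma$-term on $[0,t_0]$ contributes $O(\sqrt{t_0})$, and the terms without $\sigma$ contribute $O(t_1)$. By (4.10),

$$
\mathfrak p_j\ge q^2-O(1/k)-O(\sqrt{t_0})+c\sqrt{t_0}\log k\ \ge\ q^2\Big(1+c\sqrt{\frac{\log k}k}\Big)=:\mathfrak p_* .
$$

*Step 4: the mean.* For large $k$, we have $\mathbb E|\Upsilon|^2\le(\mathsf s+\sqrt\lambda)^2\mathbb E|Y|^2\le2\mathsf s^2\le2t_0/(t+t_0)^2$. Hence

$$
\int t\,\mu_j(dt)\le2t_0\log\Big(1+\frac{t_1}{t_0}\Big)\le t_0\log k=\frac{q^2T}{4k}\le\frac T{4k}\,\mathfrak p_j .
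$$

Thus Lemma 4.5(iii) applies at both $k$ and $k+1$, with $\delta_j=T/(4k)$. It gives $\mathfrak a_k,\mathfrak a_{k+1}\ge c\,\mathfrak p_*^k$. Parts (i) and (ii) of that lemma now yield

$$
e_k,\ \omega_k\ge c\,q^{2k}\Big(1+c\sqrt{\frac{\log k}k}\Big)^k .
$$

After decreasing $c$, this is the claimed bound for all large $k$. ∎

## 5 The Role of the Assumptions

Geometric decay requires the control to act on both noises.

**Proposition 5.1.** *Let (H1)–(H3) hold, and suppose that $D=0$ or $F=0$. Then*

$$
\mathfrak m_k(\xi)\le\frac{K^k}{k!}|\xi|^2,\qquad k\ge1 .
$$

*By Lemma 2.3, both truncation errors obey a bound of the same form within this subclass.*

*Proof.* It suffices to prove $r^k\mathfrak m_k\le e^{Kr}|\xi|^2$ for all $r\ge1$, and then take $r=k$.

Suppose that $D=0$. Then $\widehat S$ does not contain $\Lambda$, so $|\Theta|\le K$ by Proposition 2.1. By Itô's formula, $e^{-Krs}r^{\mathsf N(s)}|X^*(s)|^2$ is a nonnegative supermartingale for a suitable $K$. Stop it at $T_k\wedge T$.

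Suppose that $F=0$. Use Section 3.1 with $w_j=\varphi r^{j/2}$, where $\varphi\ge0$ is bounded and $\mathcal F_a$-measurable. Put

$$
h=b-a,\qquad U_0=\mathbb E|\varphi X(a)|^2,\qquad\mathcal S=\mathbb E\sup_{[a,b]}|wX|^2<\infty .
$$

By (3.2), $|d_jX(\tau_j)|\le K\sqrt r\,|wX|(\tau_j-)$ for $j\ge1$. Compensation and (2.1) therefore give

$$
\sum_{j=0}^M\mathbb E\big[|d_jX(\tau_j)|^2;\tau_j\le b\big]+\mathbb E\sup_{[a,b]}|\Psi|^2\le K(U_0+rh\mathcal S).
$$

By (3.3) and (3.4) with $\gamma_j=1$, the same bound holds for $\|v\|^2$. Since $wX=X^v+\Psi$, we obtain $\mathcal S\le K(U_0+rh\mathcal S)$. Thus $\mathcal S\le KU_0$ when $h\le c/r$.

Let $M\to\infty$, remove the bound on $\varphi$ by monotone convergence, and iterate over $\lceil Tr/c\rceil$ intervals. This gives $\mathbb E\sup_sr^{\mathsf N(s)}|X^*(s)|^2\le e^{Kr}|\xi|^2$. ∎

Without uniform convexity, a polynomial rate remains.

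**Proposition 5.2.** *(i) Let (H1) and (H2) hold, and let $u^*$ be an optimal control for $\xi$. Then, with $K$ depending only on $n,m,T,\lambda,L$,*

$$
V_k(\xi)-V(\xi)\le Kk^{-2}\big(|\xi|^2+\|u^*\|^2\big),\qquad k\ge1 .
$$

*(ii) There is an absolute constant $c>0$ with the following property. For each $k\ge2$, some scalar problem with data bounded by $\max\{1,\lambda^{-1/2}\}$ satisfies*

$$
V_k(1)-V(1)\ge ck^{-2}\big(1+\|u^*\|^2\big).
$$

*Proof.* (i) Write $(X,u)$ for the optimal pair and put $\mathcal H=|\xi|^2+\|u\|^2$. Let $\mathcal B$ be the symmetric bilinear form on pairs of processes obtained by polarizing the cost. A bounded scalar process can be moved from one argument of $\mathcal B$ to the other.

Take $[a,b]=[0,T]$ and $w=(\mathsf N\wedge k)/k$. The identity $X^v=wX-\Psi$ in Lemma 3.2 uses only linearity. Hence the controls $w_-u$ and $w_-^2u$ have the states $wX-\Psi$ and $w^2X-\Psi'$ from initial value $0$, where

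$$
\Psi=\frac1k\sum_{j=1}^k\Phi_j,\qquad\Psi'=\sum_{j=1}^k\frac{2j-1}{k^2}\Phi_j .
$$

The control $(1-w_-)u$ vanishes after $T_k$. By optimality of $u$, its excess cost is $J(0;w_-u)$. Optimality also gives $\mathcal B((X,u),(w^2X-\Psi',w^2u))=0$. Expanding $J(0;w_-u)$ and using this relation, we find

$$
J(0;w_-u)=\mathcal B\big((X,u),(\Xi,0)\big)+\mathcal B\big((\Psi,0),(\Psi,0)\big),\qquad\Xi=\Psi'-2w\Psi .
$$

By (3.2) and (2.1), $\mathbb E\sup|\Psi|^2\le Kk^{-2}\mathcal H$. The process $\Xi$ starts at zero and follows the uncontrolled equation, except that for $j\le k$,

$$
\Xi(T_j)=(I+E)\Xi(T_j-)-\frac2k(I+E)\Psi(T_j-)-\frac1{k^2}X(T_j).
$$

Hence $\mathbb E\sup|\Xi|^2\le Kk^{-4}\mathcal H$ by (2.1). The Cauchy–Schwarz inequality completes the proof.

(ii) Take Example 1.2 with $\kappa=k^2$, so that $q=(k-1)/(k+1)$. Since $\mathbb E[GX^*(T)^2]=1$ and $G\ge1/k$, we have $1+2\|u^*\|^2\le k$. Now divide the cost by $k$, so that the terminal weight is at most $1$. By Lemma 4.5(i) and (4.9),

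$$
V_k(1)-V(1)\ge\frac2{k^2}\sum_{j\ge k}\frac{q^{2j+2}}8=\frac{q^{2k+2}}{4k^2(1-q^2)}\ge\frac{3^{-6}}{16k}.
$$

The last step uses $1-q^2\le4/k$ and $q^{2k+2}\ge3^{-6}$. Since $1+\|u^*\|^2\le k$, the claim follows. ∎

## 6 Conclusion

Under the assumptions of [4], the worst-case influence of late jumps on the value is governed by the condition number of the cost. The intensity and the horizon affect only a subexponential factor. In dimensions $n,m\ge2$, and for $L\ge L_0$, the logarithm of that factor has exact order $\sqrt{k\log k}$. The energy estimate (1.2) admits every weight $r^{\mathsf N}$ with $1\le r<q^{-2}$, and a scalar problem shows that the endpoint fails.

Two questions remain. For $n=m=1$ we have identified the exponential rate but not the subexponential factor. In addition, our terminal weights depend on the Brownian path at finer and finer time scales. It would be useful to know how much regularity of the data restores factorial decay.
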